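# Single-probe interpolation: A symmetry-preserving algorithm for the compressed MPO–MPS product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive randomized compression (SRC) recovers the product of a matrix product operator (MPO) and a matrix product state (MPS) exactly when that product has bond dimension $\overline\chi$. It uses $\overline\chi$ random product states, and it does not respect physical symmetries. This paper shows that one random product state is enough. The resulting algorithm, single-probe interpolation, never exceeds the operation count of SRC, finds the minimal bond dimensions, and preserves any compact symmetry group at block-sparse cost. For $n$ sites and bond dimensions at most $\chi$, it reduces the count $O(nD\chi^3)$ of SRC to $O(n\chi^3\min\{s^2,D\})$, where $D$ is the MPO bond dimension and $s\le D$ is a rank parameter of the MPO. Under the combinatorial clique hypothesis, this count is optimal among combinatorial algorithms. A companion method handles inexact compression with a $1+\varepsilon$ error guarantee.

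## 1 Introduction

Many tensor network algorithms spend most of their time applying an operator to a state and compressing the result. Throughout, the chain has $n\ge2$ sites of physical dimension $d$. The MPO $H$ has bond dimension at most $D$, and the MPS $\psi$ has bond dimension at most $\chi$. The product $H\psi$ can need bond dimension $D\chi$, but it often needs far less.

> **Exact recovery problem.** Given $H$ and $\psi$, find an MPS $\eta=H\psi$, at a cost governed by the smallest bond dimension $\overline\chi$ that such an MPS can have.

Camaño, Epperly, and Tropp [1] solved this problem with SRC. Given $\overline\chi$, their method contracts the network against $\overline\chi$ random product states and succeeds with probability one. When $d=O(1)$ and $D\le\chi=\overline\chi$, it takes $O(nD\chi^3)$ operations. To our knowledge, no published method with a recovery guarantee has a smaller count. They leave open whether SRC can be made to respect symmetries [1, §3.7].

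This paper introduces *single-probe interpolation* (SPI). It represents the product through selected entries, and it uses randomness only to decide whether a residual is zero. The method has the following properties.

- **One probe.** For every MPO, a single random product state gives exact recovery within the operation count of SRC. The value $\overline\chi$ is not an input, and every output bond is minimal (Theorem 2).
- **Symmetric.** For any compact group, abelian or not, SPI works sector by sector and finds the minimal multiplicities. With $Q$ balanced abelian sectors, it saves a factor $Q^2$ over SRC (Theorem 3).
- **Faster.** Even without symmetry, the factor $D$ drops to $\min\{s^2,D\}$, where $s$ is the *row width* of the MPO (Theorem 2). Long-range transverse-field Ising Hamiltonians have $s\le3$, however large $D$ is.
- **Conditionally optimal.** A reduction from clique counting matches the bound $\chi^3\min\{s^2,D\}$ for all polynomial relations among the parameters (Theorem 5).

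For products that are only approximately compressible, Theorem 4 gives a sampling algorithm with a relative-error bound. It has the same dependence on $\chi$, at the price of extra powers of $n$.

### 1.1 Outline for paper

Section 2 contains background. Section 3 develops the algorithm and states the results, and Section 4 compares them with earlier work. The proofs are in Appendices A–D.

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$ and view a tensor as a function of strings in $[d]^n$. Juxtaposition denotes concatenation. The $j$th *unfolding* of a tensor is the matrix whose rows are indexed by prefixes of length $j$ and whose columns are indexed by suffixes of length $n-j$. Its rank is the smallest possible dimension of bond $j$.

The norm $\|\cdot\|$ is the Frobenius norm, and $\operatorname{opt}_r(f)$ is the distance from $f$ to the MPSs of bond dimension at most $r$. A *contraction* matrix has spectral norm at most one. Operation counts assume exact arithmetic, classical matrix multiplication, and the usual cubic charge for an SVD.

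## 2 Background

### 2.1 Environments

Write $\psi(t)=\psi^{(1)}[t_1]\cdots\psi^{(n)}[t_n]$ and $H(x,t)=H^{(1)}[x_1,t_1]\cdots H^{(n)}[x_n,t_n]$, and set $f=H\psi$. Each prefix $x$ and each suffix $y$ has an *environment*, a matrix of size at most $D\times\chi$. Starting from $L(\varnothing)=R(\varnothing)=1$, for a letter $a$ at site $j$ we define

$$L(xa)=\sum_t H^{(j)}[a,t]^{\mathsf T}L(x)\,\psi^{(j)}[t],\qquad R(ay)=\sum_t H^{(j)}[a,t]\,R(y)\,\psi^{(j)}[t]^{\mathsf T}.\tag{2.1}$$

Then $f(xy)=\operatorname{tr}(L(x)^{\mathsf T}R(y))$. We call this trace a *pairing*, and we call the evaluation of (2.1) for all $d$ letters an *extension*. With dense matrices, a pairing costs $O(D\chi)$ and an extension costs $O(dD\chi(\chi+dD))$.

### 2.2 Row width

For a prefix $x$ of length $j$, let $H_x$ be the matrix with rows $H^{(1)}[x_1,t_1]\cdots H^{(j)}[x_j,t_j]$, indexed by $t\in[d]^j$. For a suffix $y$, form $H_y$ in the same way from the remaining tensors, with columns indexed by input suffixes. The *row width* $s$ of the MPO is the largest rank of any $H_x$ or $H_y$. Thus $s\le D$. We put

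$$\kappa=\min\{s^2,D\}.$$

An MPO with diagonal tensors has $s=1$. Row width is subadditive under the usual sum of MPOs, and it does not increase under left multiplication by a diagonal MPO. Hence

$$H=\sum_i\operatorname{diag}(v_i)\,M_i\quad\text{has}\quad s\le\sum_i(\text{bond dimension of }M_i),$$

whatever the bond dimensions of the coefficients $v_i$. This covers variable-coefficient finite-difference operators in quantized format. It also gives $s\le3$ for $\sum_{i<j}J_{ij}Z_iZ_j+\sum_ih_iX_i$.

Since $L(x)$ factors through $H_x$ and $R(y)$ factors through $H_y$, every environment has rank at most $s$. Suppose that $d=O(1)$ and $D\le\chi$, and store each environment both densely and as a minimal factorization $PQ^{\mathsf T}$.

Applying (2.1) to the factors costs $O(s\chi^2)$ and gives factors with at most $ds$ columns. Gaussian elimination on the two factors restores minimality in $O(s^2\chi)$ operations, and multiplying them out costs $O(sD\chi)$. Two factored environments can be paired in $O(s^2\chi)$ operations. Using the cheaper form of each pairing, we obtain

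$$\text{extension: }O(s\chi^2)\subseteq O(\kappa\chi^2),\qquad\text{pairing: }O(\kappa\chi).\tag{2.2}$$

The value of $s$ need not be known.

### 2.3 Cross interpolation

For a prefix $x$, let $f_x=f(x\,\cdot)$ be the corresponding row. For a function $u$ of suffixes, let $u_a=u(a\,\cdot)$ be its *slice* at the letter $a$.

A set of *pivots* at bond $j$ consists of lists $I_j\subseteq[d]^j$ and $J_j\subseteq[d]^{n-j}$ such that $M_j=f(I_j,J_j)$ is square and invertible. Let $U_j=\operatorname{span}\{f_x:x\in I_j\}$. The *residual* of $x\in[d]^j$ is

$$\rho_x=f_x-f(x,J_j)\,M_j^{-1}f(I_j,\cdot).\tag{2.3}$$

We use two standard facts.

- **(R1)** The residual $\rho_x$ is the only element of $f_x+U_j$ that vanishes on $J_j$. In particular, $\rho_x=0$ if and only if $f_x\in U_j$.
- **(R2)** Appending $x$ to $I_j$ and $y$ to $J_j$ multiplies $\det M_j$ by $\rho_x(y)$.

The first follows from the invertibility of $M_j$. The second is the Schur complement formula.

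### 2.4 Exact recovery by SRC

For comparison, here is the result that we improve.

**Theorem 1 (SRC: Exact recovery [1, Thm. 3 and §3.5]).** *Suppose $H\psi$ has an MPS representation of bond dimension $\overline\chi$. Given $\overline\chi$, and using that many random product states, SRC returns $H\psi$ with probability one in $O(ndD\chi\overline\chi(\chi+\overline\chi+dD))$ operations.*

## 3 Single-probe interpolation

SPI grows the pivot lists until they span every unfolding. Local tests cannot tell when this has happened. For example, take the GHZ state on three or more sites and a pivot in one branch. Every two-site test passes, although the other branch has been missed. The probe supplies a global test, and the order of the search keeps that test cheap.

### 3.1 Step 1: The probe and the first pivot

Draw independent standard Gaussian vectors $\omega^{(1)},\dots,\omega^{(n)}$ of length $d$. For a function $u$ of the suffixes after bond $j$, put

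$$\omega(u)=\sum_yu(y)\prod_{i>j}\omega^{(i)}_{y_i}.$$

One right-to-left pass of (2.1) computes all the matrices $R_j^\omega=\sum_yR(y)\prod_{i>j}\omega^{(i)}_{y_i}$. Afterward, $\omega(f_x)$ is a single pairing of $L(x)$ with $R^\omega_j$, and $\omega(\rho_x)$ follows from (2.3). We declare a row or residual $u$ to be zero when $\omega(u)=0$.

If $f$ is zero, we stop. Otherwise, we build a string $z$ with $f(z)\ne0$ from left to right, always appending the first letter that leaves a nonzero row. We set $I_j=\{z_1\cdots z_j\}$ and $J_j=\{z_{j+1}\cdots z_n\}$ for $0\le j\le n$.

### 3.2 Step 2: Adding pivots

A *candidate* is a string in $I_{j-1}\times[d]$ with $1\le j\le n-1$. The algorithm always examines a **longest** candidate that it has not yet examined. If the residual is nonzero, it follows a nonzero slice to the right until the residual becomes visible on the existing suffix pivots.

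Because all longer candidates have been dealt with, each slice along the way is itself a residual. One nonzero value therefore serves as the Schur complement at every bond visited. A search through $\ell$ bonds gains $\ell$ pivots, so the output pays for all the searching.

### 3.3 Finishing up

When no unexamined candidate remains, the output tensors are

$$\eta^{(j)}[a]=f(I_{j-1}a,J_j)\,M_j^{-1}\quad(j<n),\qquad\eta^{(n)}[a]=f(I_{n-1}a).\tag{3.1}$$

### 3.4 Summary: Pseudocode and time complexity

Ties are broken by a fixed rule. Environments and entries of $f$ are stored once computed.

> **Algorithm 1: Single-probe interpolation**
>
> 1. Draw the probe and choose the first pivots as in Section 3.1. Let $\mathcal P$ be the set of all candidates.
> 2. While $\mathcal P$ is nonempty:
>    - (a) Remove a longest string from $\mathcal P$. Call its length $j$ and the string $x_j$. If $\omega(\rho_{x_j})=0$, go to the next iteration.
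>    - (b) Set $k=j$. While $\rho_{x_k}$ vanishes on $[d]\times J_{k+1}$, let $a_{k+1}$ be the first letter $a$ with $\omega(\rho_{x_ka})\neq0$, set $x_{k+1}=x_ka_{k+1}$, and increase $k$.
>    - (c) Choose $y_k\in[d]\times J_{k+1}$ with $\rho_{x_k}(y_k)\ne0$. Set $y_i=a_{i+1}y_{i+1}$ for $i=k-1,\dots,j$.
>    - (d) For $i=j,\dots,k$, append $x_i$ to $I_i$ and $y_i$ to $J_i$. Add the new candidates to $\mathcal P$.
> 3. Return the MPS (3.1).

**Theorem 2 (SPI: Exact recovery).** *Suppose $H\psi$ has an MPS representation of bond dimension $\overline\chi\ge1$, which is not given to the algorithm. Using one random product state, SPI returns $\eta=H\psi$ with probability one, and each bond of $\eta$ has the smallest possible dimension. With dense environments, the cost is*

$$O\big(ndD\chi\overline\chi(\chi+\overline\chi+dD)\big)\text{ operations}.\tag{3.2}$$

*With factored environments, if $d=O(1)$ and $D,\overline\chi\le\chi$, the cost is*

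$$O\big(n\chi^3\min\{s^2,D\}\big)\text{ operations}.\tag{3.3}$$

*Over any field, with probe entries drawn independently and uniformly from a finite subset $\mathcal S$, the same conclusions hold with probability at least $1-3n^2d\overline\chi/|\mathcal S|$.*

Appendix A contains the proof. It shows that, on the event of success, the output depends only on the tensor $H\psi$ and not on the probe.

SPI also decides the hypothesis of Theorem 1. Given a cap $\overline\chi$, stop as soon as some $I_j$ has $\overline\chi+1$ elements. The same cost bounds apply, and the invertible matrix $M_j$ certifies that the cap is too small.

### 3.5 Extension: Physical symmetries

Let a compact group act unitarily on each site, and suppose that the tensors of $H$ and $\psi$ are equivariant. A state with nontrivial total charge is included by appending a site that carries the dual charge.

We recall the standard reduced description [2]. A *sector* $c$ labels an irreducible representation $V_c$. Decompose the tensor product of $V_c$ with site $j$ orthogonally into irreducibles. For each summand of type $c'$, draw an *edge* $a:c\to c'$ at site $j$.

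By Schur's lemma, an equivariant MPS with bonds $\bigoplus_cV_c\otimes\mathbb C^{K_{j,c}}$ is the same thing as a choice of one matrix $A_a\in\mathbb C^{K_{j-1,c}\times K_{j,c'}}$ for each edge. The paths $a_1\cdots a_n$ that begin and end in the trivial sector label an orthonormal basis of invariant states. The coefficient of the MPS on such a path is $A_{a_1}\cdots A_{a_n}$.

From now on, $K_{j,c}$ and $A_a$ refer to the uncompressed product, whose bonds are tensor products of the bonds of $H$ and $\psi$. We discard sectors with $K_{j,c}=0$. Let $t_a\ge K_{j-1,c}+K_{j,c'}$ bound the cost of applying $A_a$ or $A_a^{\mathsf T}$ to a vector. This can be done through the blocks of $H$ and $\psi$, without forming $A_a$.

**Theorem 3 (SPI: Symmetric recovery).** *Run SPI with edges as letters. With probability one, it returns an equivariant MPS equal to $H\psi$, whose multiplicity $r_{j,c}$ is minimal for every bond $j$ and sector $c$. All computations take place on the reduced blocks, and the cost is*

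$$O\Big(\sum_{j=1}^n\ \sum_{a:c\to c'\text{ at site }j}\big[(1+r_{j-1,c})\,t_a+r_{j-1,c}\,r_{j,c'}\,(K_{j-1,c}+K_{j,c'})\big]\Big).\tag{3.4}$$

Appendix B contains the proof. Apart from one probe vector per sector, (3.4) is the cost of a block-sparse sweep over $\langle\eta|H|\psi\rangle$ in each direction, with the answer $\eta$ already known. This settles the symmetry question of [1] for exact recovery.

As an example, take the group $\mathbb Z_Q$, with $d=O(1)$ and $Q\le D\le\chi$. Suppose each charge occupies at most $D/Q$ dimensions of each MPO bond, and at most $\chi/Q$ dimensions of each input and output MPS bond. Then there are $dQ$ edges per site, $K_{j,c}\le D\chi/Q$, and $t_a=O(D\chi^2/Q^2)$. The total is $O(nD\chi^3/Q^2)$.

### 3.6 Extension: Approximate products

For inexact compression, we replace the search for a nonzero residual by sampling from the residual. The algorithm and its analysis appear in Appendix C.

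**Theorem 4 (Approximate products).** *Let $d=O(1)$, let $D,r\le\chi$, and let $\varepsilon,\tau\in(0,1]$. There is a randomized algorithm that, for every $H$ and $\psi$, returns an MPS $\eta$ of bond dimension at most $45r/\varepsilon$ with*

$$\mathbb E\|H\psi-\eta\|^2\le(1+\varepsilon)\operatorname{opt}_r(H\psi)^2+\tau\|H\psi\|^2.$$

*It uses $O\big((\varepsilon^{-5}+\log(1/\tau))(n^3\kappa\chi^3+n^4D\chi^2)\big)$ operations. If $H\psi$ has a definite abelian charge, the tensors of $\eta$ conserve charge.*

### 3.7 Limitation: A matching lower bound

For a dense MPO without symmetry, (3.3) agrees with the cost of SRC. The next result explains why, and it shows that the exponent on $s$ is the right one.

**Theorem 5 (Lower bound).** *Fix $0<\sigma\le1/2$ and $\delta>0$. Suppose an algorithm computes $H\psi$ as an MPS of bond dimension $O(\chi)$ in $\operatorname{poly}(n)\,\chi^{3+2\sigma-\delta}$ operations whenever $d=2$, $\overline\chi\le\chi$, $s\le\chi^\sigma$, and $D\le\chi^{2\sigma}$. Then, for some fixed $h$, the $h$-cliques of an $N$-vertex graph can be counted in $O(N^{h-1})$ operations, using one call to the algorithm and classical matrix arithmetic.*

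The combinatorial clique hypothesis [3] asserts that no algorithm that avoids fast matrix multiplication saves a power of $N$ over exhaustive search. Under this hypothesis, the exponent of $\chi$ in (3.3) is optimal for such algorithms whenever $s=\chi^\beta$ and $D=\chi^\alpha$ with $0<\beta\le\alpha\le1$. To see this, take $\sigma=\min\{\beta,\alpha/2\}$.

The restriction on algorithms is necessary, because fast matrix multiplication accelerates SRC. Appendix D contains the proof.

## 4 Existing MPO–MPS product methods

### 4.1 Sketching methods

SRC belongs to the family of randomized rounding methods that includes [4]. Later work has developed a streamable two-sided variant [5] and a deterministic relative [6].

Stronger sketches give error bounds for inexact compression. Cazeaux, Dupuy, and Figueroa Justiniano [7] obtain quasi-optimal rounding from a sketch of width about $nr$, with an error factor that grows with $n$. Camaño, Epperly, Meyer, and Tropp [8] prove subspace injection results for random MPSs with bond dimension of order $n$. These sketches carry at least as many dense environments as the target rank. SPI carries one dense random environment per bond, and all its other environments inherit the structure of the input.

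### 4.2 Interpolation methods

Formula (3.1) and nested pivots come from tensor train cross interpolation [9, 10]. For elementwise products, which have $s=1$, recursive sketched interpolation [11] and alternating cross interpolation [12] achieve cubic cost per sweep. The latter already stores environments at the pivots. It controls error through local estimates, and we know of no recovery theorem for either method.

Growing a table of prefixes and suffixes from counterexamples is the method of Angluin [13], extended to weighted automata by Beimel et al. [14]. Randomized zero testing of weighted automata is also known [15]. For matrices, Storjohann and Yang [16] use one random combination of columns to locate independent rows.

Our contribution is to serve all bonds with one probe, under a search order in which every step creates a pivot. A separate pass over the chain for each counterexample could cost an additional factor of $n$.

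### 4.3 Sampling and truncation methods

Theorem 4 builds on length-squared sampling [17], adaptive sampling of residuals [18], sequential sampling with sketched marginals [19], and perfect sampling of an MPS [20]. Its truncation step is the shrinkage sweep of Cedillo Vayson de Pradenne and Cotler [21], which is related to Frequent Directions [22]. They proved that this sweep has an error factor independent of $n$. Lemma 6 extends their argument to inexact data.

### 4.4 Comparison

Table 1 compares the methods. Its first three rows are taken from [1].

**Table 1.** Operation counts for exact recovery, with $d=O(1)$ and $D\le\chi=\overline\chi$.

| Method | Operations | Random product states |
|---|---|---|
| Contract-then-compress | $O(nD^3\chi^3)$ | none |
| Density matrix | $O(nD^2\chi^3)$ | none |
| SRC | $O(nD\chi^3)$ | $\overline\chi$ |
| SPI | $O(n\chi^3\min\{s^2,D\})$ | one |
| SPI, $Q$ balanced abelian sectors | $O(nD\chi^3/Q^2)$ | one |

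These are theoretical comparisons, and we report no experiments. Like Theorem 1, Theorems 2 and 3 concern exact arithmetic, and we make no claim that Algorithm 1 is numerically stable. Unlike SRC, it moves back and forth along the chain. Theorem 4 improves on the cost of dense sketching only when $D/\kappa$ and $\chi$ exceed fixed powers of $n$.

## A Proof of Theorem 2

We first analyze the *ideal run*, in which every test $\omega(u)=0$ is replaced by the true test $u=0$. The case $f=0$ is immediate, so assume $f\ne0$. A nonzero row has a nonzero slice, so Step 1 finds a string with $f(z)\ne0$.

**Invariants.** We claim that the following hold before each iteration.

1. The lists are nested: $I_j\subseteq I_{j-1}\times[d]$ and $J_{j-1}\subseteq[d]\times J_j$.
2. Every $M_j$ is invertible.
3. Every candidate $x\notin\mathcal P$ of length $j$ satisfies $f_x\in U_j$.

They hold initially. The lists at bonds $0$ and $n$ never change. In particular, $J_n=\{\varnothing\}$, and $U_n$ is the whole scalar field.

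Consider an iteration that removes $x_j$. All residuals below refer to the pivots at the start of this iteration. No string longer than $x_j$ belongs to $\mathcal P$. By invariant 3 and the description of $U_n$,

$$u\in U_i\ \Longrightarrow\ u_a\in U_{i+1}\qquad\text{for all }j\le i\le n-1\text{ and }a\in[d].\tag{A.1}$$

If $\rho_{x_j}=0$, then (R1) shows that the invariants persist.

Otherwise, suppose the search has reached $x_i$ with $\rho_{x_i}\neq0$. Since $\rho_{x_i}\in f_{x_i}+U_i$, statement (A.1) gives $(\rho_{x_i})_a\in f_{x_ia}+U_{i+1}$. If $\rho_{x_i}$ vanishes on $[d]\times J_{i+1}$, then each of these slices vanishes on $J_{i+1}$. Fact (R1) now implies

$$(\rho_{x_i})_a=\rho_{x_ia}\qquad\text{for every }a.\tag{A.2}$$

At least one slice is nonzero, so step (b) can continue. The search stops at some $k\le n-1$, because $[d]\times J_n$ contains every suffix of length one. Repeated use of (A.2) gives

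$$\rho_{x_j}(y_j)=\rho_{x_{j+1}}(y_{j+1})=\cdots=\rho_{x_k}(y_k)\ne0.$$

By (R2), every enlarged matrix $M_i$ is invertible. The construction of $x_i$ and $y_i$ preserves nesting. The spaces $U_i$ only grow, the string $x_j$ is now a pivot, and all new candidates enter $\mathcal P$. This proves the claim.

**Termination and output.** Let $r_j$ be the rank of the $j$th unfolding, and let $r=\max_jr_j\le\min\{\overline\chi,D\chi\}$. Invariant 2 gives $|I_j|\le r_j$. Each candidate enters $\mathcal P$ once, so there are at most $(n-1)dr$ iterations.

At termination, all slices of elements of $U_{j-1}$ lie in $U_j$, for every $j$. Since $f\in U_0$, induction shows that every row at bond $j$ lies in $U_j$. Hence $|I_j|=r_j$. All residuals vanish, so

$$f(I_{j-1}a,\cdot)=\eta^{(j)}[a]\,f(I_j,\cdot)\qquad(j<n).$$

Iterating this identity from $I_0=\{\varnothing\}$ shows that $\eta=f$.

**One probe suffices.** The ideal run is determined by $f$. It makes at most $1+nd$ zero tests in Step 1, one test for each candidate in step (a), and $d$ tests for each new pivot in step (b). The total is at most $3ndr$.

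For each nonzero tested function $u$, the quantity $\omega(u)$ is a nonzero polynomial of degree at most $n$ in the probe entries. This finite list of polynomials does not depend on the probe. With probability one, none of them vanishes at a Gaussian probe. For entries drawn from $\mathcal S$, the Schwartz–Zippel lemma and a union bound give failure probability at most $3n^2dr/|\mathcal S|$. When none vanishes, induction over the tests shows that the actual run equals the ideal run.

**Cost.** Every string $x_i$ visited by a search becomes a pivot. Consequently, every entry of $f$ that the algorithm reads lies in one of the final tables $f(I_{j-1}\times[d],J_j)$. The work at each site consists of:

- one dense extension for the probe;
- one left and one right extension for each pivot, which suffices by nesting;
- at most $dr^2$ pairings for the table, and $dr$ pairings with the probe;
- $O(dr^3)$ further operations.

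For the last item, each of the $O(dr)$ zero tests costs $O(r^2)$ by (2.3). For each pivot, evaluating its residual on $[d]\times J_{i+1}$ costs $O(dr^2)$, and updating $M_i^{-1}$ by bordering costs $O(r^2)$. Forming (3.1) costs $O(dr^3)$. The set $\mathcal P$ can be kept as a stack sorted by length, with strings stored by pointers to their parents.

The dense costs of Section 2.1, together with $r\le D\chi$, give (3.2). Under the assumptions of (3.3), the costs (2.2) give $O(D\chi^2+r\kappa\chi^2+r^2\kappa\chi+r^3)=O(\kappa\chi^3)$ operations per site. ∎

## B Proof of Theorem 3

Let $f(a_1\cdots a_n)=A_{a_1}\cdots A_{a_n}$ on paths, and extend $f$ by zero to all other strings of edges. The argument of Appendix A does not require the alphabet to be the same at each site. Thus SPI recovers this tensor with probability one.

Pivots index nonzero rows and columns, so they are paths. Assign to a prefix its last sector, and to a suffix its first sector. The entry $f(xy)$ vanishes unless these sectors agree. Each unfolding, each $M_j$, and each $M_j^{-1}$ is therefore block diagonal.

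By (3.1), the matrix $\eta^{(j)}[a]$ for an edge $a:c\to c'$ is supported on the block $(c,c')$. These blocks define an equivariant MPS equal to $H\psi$. The number $r_{j,c}$ of pivots in sector $c$ is the rank of block $c$ of the unfolding. Every equivariant MPS for $H\psi$ factors this block through its multiplicity space, so $r_{j,c}$ is minimal.

Strings that are not paths have zero rows and can be skipped. The environment of a path is a vector in a single multiplicity space. The probe environment has one vector in each sector, computed by

$$R^\omega_{j-1,c}=\sum_{a:c\to c'}\omega^{(j)}_aA_aR^\omega_{j,c'}.$$

Fix an edge $a:c\to c'$ at site $j$. Abbreviate $r=r_{j-1,c}$, $r'=r_{j,c'}$, $K=K_{j-1,c}$, and $K'=K_{j,c'}$. We charge the following work to this edge.

- The probe recursion costs $O(t_a)$.
- At most $r$ candidates end in $a$, and at most $r$ suffix pivots begin with $a$. Their environments and probe pairings cost $O(rt_a)$.
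- The table entries cost $O(rr'K')$.
- The zero tests and the output block cost $O(r+rr'^2)$.
- The residual evaluations in step (b) cost $O(r^2r')$.

Updating the inverse in sector $c$ and computing interpolation coefficients for its pivots cost $O(r^3)$. The last item absorbs this cost, since $r$ is at most the sum of $r'$ over the edges leaving $c$. Finally, $r\le K$ and $r'\le K'$. Summing over edges gives (3.4). ∎

## C Proof of Theorem 4

For a matrix $X$, let $\|X\|_{(i)}$ be the Euclidean norm of its $i$ largest singular values, padded with zeros if necessary. This is a norm, and $\|X\|_{(i)}\le\|X\|$.

### C.1 Shrinkage with inexact data

Let $e$ be a tensor with unfoldings $E_j$, and fix an integer $p\ge1$. Set $W_0=1$. For $j=1,\dots,n-1$, define $B_j=(W_{j-1}\otimes\mathrm I_d)E_j$, and choose a matrix $\widetilde Y_j$ with the same number of rows.

Let $\sigma_i$ and $u_i$ be the singular values and left singular vectors of $\widetilde Y_j$, and put $\delta_j=\sigma_{p+1}^2$. Let $C_j$ have the rows $(1-\delta_j/\sigma_i^2)^{1/2}u_i^\dagger$ for $\sigma_i^2>\delta_j$, padded with zeros to $p$ rows. Set $W_j=C_j(W_{j-1}\otimes\mathrm I_d)$. Each $C_j$ and $W_j$ is a contraction.

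Write $W=W_{n-1}$. For any $p\times d$ matrix $F$, the matrix $W^\dagger F$ is the last unfolding of an MPS of bond dimension $p$.

We call $\widetilde Y_j$ *$\xi_j$-accurate* if

$$\big|\,\|MB_j\|_{(i)}-\|M\widetilde Y_j\|_{(i)}\big|\le\xi_j\quad\text{for all }i\text{ and all contractions }M.$$

**Lemma 6 (Inexact shrinkage).** *Suppose $\theta=k/(p+1)\le1/4$ and each $\widetilde Y_j$ is $\xi_j$-accurate. Then*

$$\|(\mathrm I-W^\dagger W)E_{n-1}\|^2\le(1+4\theta)\operatorname{opt}_k(e)^2+16\sum_j\xi_j^2.$$

*Proof.* Put $T_j=(\mathrm I-C_j^\dagger C_j)^{1/2}$. For a tensor $v$ with unfoldings $V_j$, define

$$\Lambda_j(v)=\|T_j(W_{j-1}\otimes\mathrm I)V_j\|^2=\|W_{j-1}V_{j-1}\|^2-\|W_jV_j\|^2.$$

These quantities telescope, so $\sum_j\Lambda_j(v)=\|v\|^2-\|WV_{n-1}\|^2\le\|v\|^2$. Since $(\mathrm I-W^\dagger W)^2\preceq\mathrm I-W^\dagger W$, it is enough to bound $\sum_j\Lambda_j(e)$.

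The singular values of $T_j\widetilde Y_j$ are $\min\{\sigma_i,\sqrt{\delta_j}\}$, so the largest $p+1$ of them are equal. Using accuracy twice, we find

$$\|T_jB_j\|_{(k)}\le\sqrt\theta\,\|T_j\widetilde Y_j\|_{(p+1)}+\xi_j\le\sqrt{\theta\Lambda_j(e)}+2\xi_j.$$

Let $\phi$ attain $\operatorname{opt}_k(e)$. Let $P_j$ be the orthogonal projector onto the row space of its $j$th unfolding $\Phi_j$. Then $P_j$ has rank at most $k$, and $E_j(\mathrm I-P_j)=(E_j-\Phi_j)(\mathrm I-P_j)$. Hence

$$\Lambda_j(e)=\|T_jB_jP_j\|^2+\|T_jB_j(\mathrm I-P_j)\|^2\le2\theta\Lambda_j(e)+8\xi_j^2+\Lambda_j(e-\phi).$$

Sum over $j$, rearrange, and use $(1-2\theta)^{-1}\le1+4\theta\le2$. ∎

For an explicit MPS $\zeta$ of bond dimension $O(r)$, right canonical form gives the matrices $B_jB_j^\dagger$ in $O(nr^3)$ operations in total. The choice $\widetilde Y_j=(B_jB_j^\dagger)^{1/2}$ is $0$-accurate. Taking $p=4r$, $k=r$, and $F=WE_{n-1}$, we obtain an MPS $\operatorname{round}(\zeta)$ of bond dimension $4r$ with

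$$\|\zeta-\operatorname{round}(\zeta)\|^2\le2\operatorname{opt}_r(\zeta)^2.\tag{C.1}$$

### C.2 Sampling suffixes

Set $q=3n$ and $\Gamma_0=1$. For $1\le i\le n-1$, let $\Gamma_i=G_i(\Gamma_{i-1}\otimes\mathrm I_d)$, where $G_i$ has $q$ rows and independent centered complex Gaussian entries of variance $1/q$. For a suffix $y$ after bond $i$, define

$$w_i(y)=\|\Gamma_iE_i(:,y)\|^2,\qquad Z_i(y)=\sum_aw_{i-1}(ay)=\|(\Gamma_{i-1}\otimes\mathrm I)E_i(:,y)\|^2.$$

Assume $e\ne0$. Starting from the empty suffix, for $i=n,\dots,j+1$, prepend the letter $a$ to the current suffix $y$ with probability $w_{i-1}(ay)/Z_i(y)$. Let $\pi$ be the distribution of the result, conditional on the $G_i$.

**Lemma 7 (Sampling probabilities).** *Zero columns of $E_j$ are never sampled. For each nonzero column, $\pi(y)>0$ almost surely, and*

$$\mathbb E\big[\|E_j(:,y)\|^2/\pi(y)\big]\le2\|e\|^2.$$

*Proof.* Write $y_{>i}$ for the part of $y$ after bond $i$. Regrouping the conditional probabilities gives

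$$\pi(y)=\frac{w_j(y)}{Z_n(\varnothing)}\prod_{i=j+1}^{n-1}\frac{w_i(y_{>i})}{Z_i(y_{>i})}.$$

A zero column has $w_j(y)=0$. For a nonzero column, expand $w_j(y)$ and $Z_n(\varnothing)=\|\Gamma_{n-1}E_{n-1}\|^2$ by applying one $G_i$ at a time. This yields

$$\pi(y)=\frac{\|E_j(:,y)\|^2}{\|e\|^2}\prod_{i=1}^{n-1}\frac{\nu_i}{\nu_i'}.$$

Here each of $\nu_i$ and $\nu_i'$ has the form $\|G_iX\|^2/\|X\|^2$, where $X$ is an almost surely nonzero matrix determined by $G_1,\dots,G_{i-1}$.

Conditional on those matrices, such a ratio is a convex combination of gamma variables of shape $q$ and mean one. By Jensen's inequality, its second moment is at most $(q+1)/q$, and the second moment of its reciprocal is at most $q^2/((q-1)(q-2))$. Cauchy–Schwarz and successive conditioning give

$$\mathbb E\prod_{i=1}^{n-1}\frac{\nu_i'}{\nu_i}\le\left(\frac{q(q+1)}{(q-1)(q-2)}\right)^{(n-1)/2}\le\left(1+\frac2{q-2}\right)^{n-1}\le\exp(2/3)<2.\qquad∎$$

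### C.3 One sampled sweep

Run the sweep of Section C.1 with fresh randomness at every bond. At bond $j$, draw new matrices $G_i$ and then $m$ independent suffixes from $\pi$. Let $X$ have the columns $E_j(:,y)/\sqrt{m\pi(y)}$ for these suffixes, and let $X(x)$ be its $d\times m$ block at the prefix $x\in[d]^{j-1}$.

Independently, draw prefixes $x_1,\dots,x_m$ from $\mu(x)=\|W_{j-1}(:,x)\|^2/\|W_{j-1}\|^2$. Set

$$\widetilde Y_j=\frac1m\sum_{i=1}^m\frac{W_{j-1}(:,x_i)\otimes X(x_i)}{\mu(x_i)}.$$

This is an unbiased estimate of $Y=(W_{j-1}\otimes\mathrm I)X$. If $W_{j-1}=0$, we take the estimate to be zero.

After the sweep, estimate $WE_{n-1}$ by the same prefix sampling, and call the estimate $\widetilde F$. Return the MPS $\widetilde e$ with last unfolding $W^\dagger\widetilde F$. If $e=0$, which is detected by $Z_n(\varnothing)=0$, return zero.

**Lemma 8 (Sampled sweep).** *For $\gamma,\beta\in(0,1]$, take $p=\lceil4k/\gamma\rceil$ and $m=\lceil96npd/\beta\rceil$. Then*

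$$\mathbb E\|e-\widetilde e\|^2\le(1+\gamma)\operatorname{opt}_k(e)^2+\beta\|e\|^2.$$

*Proof.* Condition on the earlier bonds. Put $S=B_jB_j^\dagger$ and $\widehat S=YY^\dagger$. For every $M$, the matrices $MB_j$ and $MS^{1/2}$ have the same nonzero singular values, as do $MY$ and $M\widehat S^{1/2}$. Therefore $\widetilde Y_j$ is $\xi_j$-accurate with

$$\xi_j=\|\widehat S^{1/2}-S^{1/2}\|+\|\widetilde Y_j-Y\|.$$

To bound the first term, work on the range of $S$, which contains the range of $\widehat S$. Let $u$ and $v$ be eigenvectors of $\widehat S^{1/2}$ and $S^{1/2}$ with eigenvalues $\lambda\ge0$ and $\lambda'>0$. Then

$$u^\dagger(\widehat S-S)S^{-1/2}v=\frac{\lambda+\lambda'}{\lambda'}\;u^\dagger(\widehat S^{1/2}-S^{1/2})v.$$

Summing squares over two orthonormal eigenbases shows that $\|\widehat S^{1/2}-S^{1/2}\|\le\|(\widehat S-S)S^{-1/2}\|$.

Given the $G_i$, the matrix $\widehat S$ is an average of $m$ independent unbiased estimates of $S$. Let $b_y$ range over the nonzero columns of $B_j$. Since $\|b_y\|\le\|E_j(:,y)\|$, Lemma 7 gives

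$$\mathbb E\|\widehat S^{1/2}-S^{1/2}\|^2\le\frac1m\sum_y\mathbb E\Big[\frac{\|b_y\|^2}{\pi(y)}\Big]\,b_y^\dagger S^{-1}b_y\le\frac{2\|e\|^2\operatorname{rank}S}{m}\le\frac{2pd}m\|e\|^2.$$

For the second term, the variance of an average gives

$$\mathbb E\|\widetilde Y_j-Y\|^2\le\frac{\|W_{j-1}\|^2\,\mathbb E\|X\|^2}m\le\frac pm\|e\|^2.$$

Thus $\mathbb E\xi_j^2\le6pd\|e\|^2/m$.

Likewise, conditional on $W$, the estimate $\widetilde F$ is unbiased and has variance at most $p\|e\|^2/m$. By Lemma 6, the total expected squared error is at most

$$(1+\gamma)\operatorname{opt}_k(e)^2+\frac{96(n-1)pd+p}{m}\,\|e\|^2.\qquad∎$$

### C.4 Refinement and cost

Write $o=\operatorname{opt}_r(f)$ and start from $\eta_0=0$. Given $\eta_t$ of bond dimension at most $4r$, the residual $e=f-\eta_t$ satisfies $\operatorname{opt}_{5r}(e)\le o$. Apply Lemma 8 with $k=5r$, $\gamma=1$, and $\beta=1/24$. Put $\zeta=\eta_t+\widetilde e$ and $\eta_{t+1}=\operatorname{round}(\zeta)$.

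By (C.1) and the triangle inequality,

$$\|f-\eta_{t+1}\|^2\le\big((1+\sqrt2)\|f-\zeta\|+\sqrt2\,o\big)^2\le12\|f-\zeta\|^2+4o^2.$$

It follows that $\mathbb E\|f-\eta_{t+1}\|^2\le28o^2+\frac12\mathbb E\|f-\eta_t\|^2$. After $T=\lceil\log_2(1/\tau)\rceil$ rounds,

$$\mathbb E\|f-\eta_T\|^2\le56o^2+\tau\|f\|^2.$$

Apply Lemma 8 once more, with $k=5r$, $\gamma=\varepsilon/2$, and $\beta=\varepsilon/112$. Return $\eta=\eta_T+\widetilde e$ without rounding. Its expected squared error is at most $(1+\varepsilon)o^2+\tau\|f\|^2$, and its bond dimension is at most $4r+\lceil40r/\varepsilon\rceil\le45r/\varepsilon$.

We now count the work at one bond of a sweep. An environment of $e=f-\eta_t$ consists of an environment of $f$ and a vector of length $O(r)$. The costs (2.2) therefore apply to $e$.

- Contracting all the $\Gamma_i$ with $e$ carries $q$ dense environments along the chain. This costs $O(n^2\chi^3+n^3D\chi)$.
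- Each suffix takes at most $n$ extensions and $O(nq)$ dense pairings. All suffixes together cost $O(mn(\kappa\chi^2+nD\chi))$.
- The columns of $W_{j-1}$ are products of $p\times p$ slices of the $C_i$. One backward pass computes their partial Gram matrices in $O(np^3)$ operations, after which prefixes are sampled letter by letter. The prefixes and their environments cost $O(mn(p^2+\kappa\chi^2))$.
- The $dm^2$ sampled entries, the matrix $\widetilde Y_j$, and its SVD cost $O(m^2(\kappa\chi+p))$.

In the last sweep, $p=O(\chi/\varepsilon)$ and $m=O(n\chi/\varepsilon^2)$. The sum is then $O(\varepsilon^{-5}(n^2\kappa\chi^3+n^3D\chi^2))$ per bond. The $T$ earlier sweeps obey this bound with $\varepsilon=1$. Multiplying by $n$ gives the stated count.

Finally, suppose that $f$ and $\eta_t$ have the same definite abelian charge, and that each row of $W_{j-1}$ has a definite charge. Each sampled suffix also has a definite charge, so $\widetilde Y_j\widetilde Y_j^\dagger$ is block diagonal. Choosing its eigenvectors within blocks makes $C_j$ conserve charge. The last tensor $\widetilde F$ and the rounding step obey the same selection rule. Induction completes the proof. ∎

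## D Proof of Theorem 5

Pad the graph with isolated vertices so that $N=2^b$. For a tuple $v$ of vertices, let $\operatorname{cl}(v)=1$ if its entries are pairwise adjacent, and let it be $0$ otherwise. Let $\operatorname{adj}(v;z)=1$ if every entry of $v$ is adjacent to every entry of $z$, and let it be $0$ otherwise. The graph has no loops. Fix integers $k,l\ge1$ and put $h=3k+2l$.

**The instance.** First use sites of dimension $N$, arranged in four blocks of lengths $l,k,k,l$. Define

$$\psi(z)=\sum_{w\in[N]^k}\operatorname{cl}(w)\operatorname{adj}(w;z).$$

Each summand is a product over sites, so this is an MPS of bond dimension $N^k$. Let $\mathbf 1$ be the string of $l$ ones. Define

$$H\big((\mathbf 1,x,y,\mathbf 1),(u,x,y,v)\big)=\operatorname{cl}(uv)\operatorname{adj}(uv;xy),$$

and set all other entries to zero.

We realize $H$ as an MPO as follows.

- In the first block, the bond records the letters of $u$ read so far.
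- The first middle site introduces a sum over $v$ and the factor $\operatorname{cl}(uv)$.
- The middle sites carry $(u,v)$, copy input to output, and check adjacency. The last of them discards $u$.
- In the final block, the bond holds the unread letters of $v$, and each site checks one of them against the input.

The bond dimension is at most $N^{2l}$. Bonds that are not between two middle sites have dimension at most $N^l$. At a bond between two middle sites, an output prefix is compatible with at most $N^l$ input prefixes, one for each $u$. Likewise, an output suffix is compatible with at most $N^l$ input suffixes, one for each $v$. Hence the row width is at most $N^l$.

By construction,

$$\sum_{x,y\in[N]^k}\operatorname{cl}(xy)\,(H\psi)(\mathbf 1,x,y,\mathbf 1)=\sum_{u,v,w,x,y}\operatorname{cl}(uvwxy).\tag{D.1}$$

The right-hand side is $h!$ times the number of $h$-cliques.

**Binary sites.** Split each site into $b$ binary sites. The first $b-1$ append the bits they read to the bond index, and the last applies the original tensor. This multiplies the MPS bond dimension by at most $N$ and the MPO bond dimension by at most $N^2$.

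It multiplies the row width by at most $N$. Indeed, with the output bits fixed, a new prefix or suffix matrix consists of at most $N$ blocks, one for each setting of the input bits at the split site. Each block factors through an old prefix or suffix matrix.

Put $\chi=N^{k+1}$. The new instance has $n=O(\log N)$, $D\le N^{2l+2}$, and $s\le N^{l+1}$. The product is supported on strings with only $2kb$ free bits. Every unfolding therefore has rank at most $2^{kb}\le\chi$.

**Parameters.** Choose $k$ so large that $\delta(k+1)\ge9$ and $l=\lfloor\sigma(k+1)\rfloor-1\ge2$. Then $s\le\chi^\sigma$ and $D\le\chi^{2\sigma}\le\chi$. Since $\sigma(k+1)<l+2$,

$$(k+1)(3+2\sigma-\delta)\le h+7-\delta(k+1)\le h-2.$$

The assumed algorithm therefore runs in $N^{h-2}\operatorname{polylog}N$ operations.

Writing the input costs $N^{2k+2}\operatorname{polylog}N$ operations. To evaluate (D.1) from the output MPS, compute its $N^k$ left and $N^k$ right partial products at the central bond, and take all pairwise inner products. This costs $O(nN^k\chi^2+N^{2k}\chi)$, which is at most $N^{h-2}\operatorname{polylog}N$ because $l\ge2$. The total is $O(N^{h-1})$. ∎

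## References

1. C. Camaño, E. N. Epperly, and J. A. Tropp. Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product. arXiv:2504.06475 (2025).
2. S. Singh, R. N. C. Pfeifer, and G. Vidal. Tensor network decompositions in the presence of a global symmetry. *Phys. Rev. A* 82, 050301 (2010).
3. A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *FOCS* (2015).
4. H. Al Daas et al. Randomized algorithms for rounding in the tensor-train format. *SIAM J. Sci. Comput.* 45, A74–A95 (2023).
5. A. Bucci, S. Güttel, and J. W. Pearson. Fast matrix-vector products in tensor-train format via structured sketching. arXiv:2610.23451 (2026).
6. R. M. Milbradt, S. Sun, C. B. Mendl, J. Gray, and G. K.-L. Chan. Efficient application of tensor network operators to tensor network states through successive deterministic compression. arXiv:2601.19650 (2026).
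7. P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009 (2026).
8. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350 (2026).
9. I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* 432 (2010).
10. D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.* 458 (2014).
11. Z. Meng, Y. Khoo, J. Li, and E. M. Stoudenmire. Recursive sketched interpolation: Efficient Hadamard products of tensor trains. Preprint (2026).
12. M. K. Ritter. Fast elementwise operations on tensor trains with alternating cross interpolation. arXiv:2604.00037 (2026).
13. D. Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.* 75 (1987).
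14. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47 (2000).
15. S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, and J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. arXiv:1302.2818 (2013).
16. A. Storjohann and S. Yang. Linear independence oracles and applications to rectangular and low rank linear systems. *ISSAC* (2014).
17. A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51 (2004).
18. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2 (2006).
19. D. P. Woodruff and A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. *ICML* (2020).
20. A. J. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. *Phys. Rev. B* 85, 165146 (2012).
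21. C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148 (2026).
22. E. Liberty. Simple and deterministic matrix sketching. *KDD* (2013).
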